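# Exact Depth Laws for Residual Architectures: Graded Exponents and a Ladder of Critical Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

The depth to which a residual block can be stacked without exceeding a floating-point limit $M$ has recently been bounded through a growth exponent $q$ and a sensitivity exponent $\sigma$, with a threshold at $q=1$. We ask which laws the true worst-case depth can obey. We give a complete answer for blocks that place a semialgebraic core between free channel projections and have at least twice as many channels as tokens.

The exact threshold is $\rho=1$, where $\rho\le q$ is the growth exponent minimized over all gradings of the token space. The forward depth is a rational power of $M$ for $\rho<1$ and of order $\log\log M$ for $\rho>1$. For $\rho=1$ it has order $(\log M)^{1/m}$ or $(\log M/\log\log M)^{1/m}$ with $m$ an integer. Every rung of this ladder occurs, nothing occurs between rungs, and the rung is computable from the core. A companion theorem includes the backward pass.

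For polynomial cores, doubly exponential growth is avoided exactly when the core is triangular in some basis. Three variants of causal retention with the same $(q,\sigma)=(3,2)$ have depths $\log\log M$, $(\log M)^{1/m}$ and $\log M$. The classification fails for sigmoid gates and for a single channel.

## 1 Introduction

A residual block is assembled from projections, products, rectifiers, normalizations and masks. It can be stacked only so far before some admissible choice of weights sends a state or a gradient past the largest floating-point number $M$. Gu, Tyrrell, Sahai and Katsoulakis [1] bound this depth from below for the recursion and its adjoint,

$$X_{k+1}=X_k+\Delta t\,v(X_k;\theta_k),\qquad p_k=\bigl(I+\Delta t\,\nabla v(X_k;\theta_k)\bigr)^{\top}p_{k+1}.\tag{1}$$

Suppose $\|v(x)\|\lesssim\|x\|^q$ and $\|\nabla v(x)\|\lesssim\|x\|^\sigma$ for large $x$, with $\sigma>0$. They certify depths of order $\log M/\log\log M$, $\sqrt{\log M}$ and $\log_q\log M$ for $q<1$, $q=1$ and $q>1$.

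These guarantees leave open what the depth of a given architecture is. The converse in [1, App. B] concerns fields that saturate the growth bound at every step. A given architecture may be unable to do so, because a large output of one block need not be an input that the next block can amplify. We therefore ask: **which functions of $M$ occur as the true depth of an architecture, and which property of the block selects among them?**

We write the state as $X\in\mathbb R^{d\times n}$, with $d$ channels as rows and $n$ tokens as columns. We consider blocks

$$v(X;\theta)=\sum_{h=1}^{H}W^{\rm out}_h\,\Phi\bigl(W^{\rm in}_hX;\vartheta_h\bigr).\tag{2}$$

The *core* $\Phi$ holds all nonlinearities and all token mixing. Let $\mathcal R^*_D$ be the supremum of $\|X_D\|$ over bounded inputs and bounded weights. The true forward depth is $D_F^*=\max\{D:\mathcal R_D^*<M\}$. Table 1 lists its possible orders.

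**Table 1.** All forward depth laws of a semialgebraic core on $n$ tokens with $d\ge2n$ channels. Here $\gamma\ge1$ is rational and $m$ is an integer.

| Graded exponent | $\log\mathcal R_D^*$ | $D_F^*$ |
|---|---|---|
| $\rho<1$ | $\gamma\log D+O(1)$ | $M^{1/\gamma}$ |
| $\rho=1$ | $\Theta(D^m)$, $1\le m\le n$ | $(\log M)^{1/m}$ |
| $\rho=1$ | $\Theta(D^m\log D)$, $1\le m<n$ | $(\log M/\log\log M)^{1/m}$ |
| $\rho>1$ | $e^{\Theta(D)}$ | $\log\log M$ |

**The graded exponent $\rho$.** The exponent $q$ measures all directions of the token space on one scale. The exponent $\rho$ lets each direction carry its own power of the scale, and optimizes over directions and powers. The proof attaches finitely many rational *exponent matrices* to the core. If $\rho\ge1$, then $\rho$ is an eigenvalue of one of them, and the critical rungs arise from Jordan chains at the eigenvalue $1$.

Our contributions are the following.

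1. **A classification with matching bounds.** We determine the order of the true depth for every architecture in the class, forward (Theorem 3.3) and with the backward pass included (Theorem 3.4). For $q\le1$, the laws tabulated in [1] are the only ones possible, apart from polynomial depth.
2. **Exact design criteria.** The law is computable (Theorem 4.1), and we characterize the polynomial cores that avoid doubly exponential growth (Theorem 4.2). Causal retention realizes every rung (Proposition 5.1). Neither semialgebraicity nor width can be dropped (Proposition 5.2).

## 2 Related work

**Certificates for deep architectures.** The exponents $(q,\sigma)$ and the notion of certified depth come from [1], the closest earlier work. The sensitivity of attention is studied in [2, 3, 4]. The degree bound $3^D$ for stacked linear attention is used for depth lower bounds in [5]. We know of no earlier classification of the depth laws that architectures can have.

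**Nonlinear Perron–Frobenius theory.** The definition of $\rho$ is modeled on the Collatz–Wielandt formula [6] and uses the weighted gauges of homogeneous control theory [7]. Polynomial-times-exponential growth is known for maxima and for minima of nonnegative linear maps [8, 9]. Growth rates of definable monotone maps are treated in [10]. Lemma A.5 adapts the ordered-field argument behind Kohlberg's invariant half-lines [11]. In those growth results the monotone map and its coordinates are given. Here the map has to be extracted from a core that is neither monotone nor homogeneous, and it acts on weighted flags.

**Growth of programs and polynomial maps.** Tight growth bounds are computable for certain nondeterministic loop programs with addition and multiplication [12]. Our cores also allow subtraction, comparisons and algebraic functions. With fixed weights, such operations lead to undecidable stability problems [13]. The exponent $\rho$ is analogous to a dynamical degree, which Favre and Jonsson [14] compute for planar polynomial maps through valuations.

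**Logarithmic limit sets.** Alessandrini [15] proved that logarithmic limit sets of semialgebraic sets are polyhedral. Lemma A.3 is the variant we need, and we claim no novelty for it.

## 3 Exact forward and backward depth

Let $E=\mathbb R^n$, so that each channel is a vector in $E$. The core is a map $\Phi:E^{d_{\rm in}}\times\Theta_0\to E^{d_{\rm out}}$. In (2), the entries of the projections range over $[-\beta,\beta]$ and $\vartheta_h$ ranges over $\Theta_0$, independently in each layer. Inputs satisfy $\|X_0\|\le r_0$. The numbers $\beta,r_0,\Delta t$ are positive and fixed.

We write $f\asymp g$ when $f/g$ eventually stays between two positive constants, which may depend on the architecture. Since a layer can be switched off, $\mathcal R_D^*$ is nondecreasing.

### 3.1 Forward pass: the ladder

**Assumption 3.1 (Semialgebraic core).** The graph of $\Phi$ is a finite Boolean combination of polynomial inequalities. The core is bounded on bounded sets of inputs, uniformly in $\vartheta$. For every neighborhood of $0$, the rows of the outputs on that neighborhood span $E$.

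Affine maps, products, convolutions, ReLU, in-branch LayerNorm and RMSNorm, and top-$k$ selection are all semialgebraic. Continuity is not required. The spanning condition holds as soon as the core contains a tokenwise linear or ReLU branch.

**Definition 3.2 (Graded exponent).** Let $U=(u_1,\dots,u_n)$ be a basis of $E$ with coordinate functionals $\xi_i$, and let $w\in(0,\infty)^n$. Put

$$|y|_{U,w}=\max_i|\xi_i(y)|^{1/w_i},$$

and for a matrix take the maximum over its rows. Let $q(U,w)$ be the infimum of the $q\ge0$ for which some $c,b$ satisfy

$$|\Phi(Y;\vartheta)|_{U,w}\le c\,|Y|_{U,w}^{\,q}+b\qquad\text{for all }Y,\vartheta.$$

The *graded exponent* of the core is $\rho=\inf_{U,w}q(U,w)$.

Equal weights give the exponent of [1], so $\rho\le q$.

**Theorem 3.3 (Ladder of depth laws).** *Let Assumption 3.1 hold and let $d\ge2n$.*

*(i) If $\rho<1$, then $\mathcal R_D^*\asymp D^\gamma$ for a rational $\gamma\ge1$.*

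*(ii) If $\rho=1$, then $\log\mathcal R_D^*\asymp D^m(\log D)^\varepsilon$ for integers $m\ge1$ and $\varepsilon\in\{0,1\}$ with $m+\varepsilon\le n$.*

*(iii) If $\rho>1$, then $\rho$ is algebraic of degree at most $n$, and $\log\log\mathcal R_D^*\asymp D$. If also $H\ge n(n+1)$, then $\log\log\mathcal R_D^*\sim D\log\rho$, so $D_F^*\sim\log_\rho\log M$.*

*The numbers $\gamma,m,\varepsilon$ depend only on $\Phi$. The upper bounds on $\mathcal R_D^*$ hold for every $d$.*

The proof is in Apps. A and B.1. Inverting the estimates gives Table 1. For $\rho\le1$, the order of $\log\mathcal R_D^*$ is thus one of the first $2n$ rungs of the ladder

$$\log D,\quad D,\quad D\log D,\quad D^2,\quad D^2\log D,\quad D^3,\quad\dots\tag{3}$$

### 3.2 Backward pass: the tangent core

Let $\mathcal P_D^*$ be the supremum of $\max_{i\le D}\|p_i\|$ over inputs, weights and terminal costates with $\|p_D\|\le1$. Put

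$$\mathcal S_D=\max\{\mathcal R_D^*,\mathcal P_D^*\},\qquad D^*=\max\{D:\mathcal S_D<M\}.$$

Then $D^*$ is the quantity that the certified depth of [1] bounds from below. The linearization of (2) is again of the form (2), with $2n$ tokens, so Theorem 3.3 applies to it.

**Theorem 3.4 (Joint depth).** *Let Assumption 3.1 hold and let $d\ge4n$. Suppose $\Phi$ is $C^1$ in $Y$, with derivative bounded on bounded sets uniformly in $\vartheta$.*

*(i) If $\rho>1$, then $D^*\asymp\log\log M$.*

*(ii) If $\rho\le1$, then the order of $\log\mathcal S_D$ is a rung of (3), at most two rungs above that of $\log\mathcal R_D^*$.*

*(iii) If $q\le1$, then $D^*$ is $M^{\Theta(1)}$ or has one of the orders $\log M$, $\log M/\log\log M$ and $\sqrt{\log M}$.*

The proof is in App. B.2. It uses only that the derivative is semialgebraic and locally bounded. It therefore also covers the derivative that automatic differentiation assigns to ReLU or top-$k$ selection.

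## 4 From graded exponents to architecture design

**The law can be computed.** The exponent arithmetic of [1] is sound but may overestimate growth. For semialgebraic cores an exact procedure exists.

**Theorem 4.1 (Computability).** *There is an algorithm that, given a core with rational coefficients satisfying Assumption 3.1, decides which case of Theorem 3.3 holds and returns $\gamma$, $(m,\varepsilon)$ or $\rho$, respectively.*

The proof is in App. C.1. It gives no useful bound on the running time.

**Stable polynomial cores are triangular.** Let $\Phi$ be polynomial in $Y$, with no parameter $\vartheta$. Given a basis $U$, write its outputs $\xi_i(\Phi_j)$ in the variables $\xi_l(Y_r)$, where $j$ and $r$ index rows.

Call $\Phi$ *triangular* if, for some basis, the indices $1,\dots,n$ can be assigned levels with the following property. Each monomial of $\xi_i(\Phi_j)$ contains no variable of level above that of $i$, and has degree at most one in the variables of the same level as $i$. Its degree in lower levels is unrestricted.

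**Theorem 4.2 (Structure and gap).** *A triangular polynomial core has $\rho\le1$. Every other polynomial core has $\rho\ge2^{1/n}$, and this value is attained.*

The proof is in App. C.2. Under the hypotheses of Theorem 3.3, triangularity is therefore the only way for a polynomial architecture to avoid doubly exponential growth.

## 5 Results for explicit architectures

### 5.1 Causal retention

Split the tokens into $m$ consecutive nonempty chunks, and write $s\prec t$ if $s$ lies in an earlier chunk than $t$. Consider the core with input rows $Q,K,V\in E$ and the two output rows

$$\Bigl(Q_t\sum_{s\prec t}K_sV_s\Bigr)_{t\le n},\qquad\bigl(\phi(Q_t)\bigr)_{t\le n}.\tag{4}$$

The first row is the cross-chunk part of retention [16], without decay or normalization. The second is a tokenwise branch.

**Proposition 5.1 (Every rung occurs).** *Let $d\ge2n$ and $1\le m\le n$.*

*(i) For $\phi(x)=x/\sqrt{1+x^2}$, we have $\log\mathcal R_D^*\asymp D^{m-1}\log D$.*

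*(ii) For $\phi(x)=x$, we have $D^*\asymp D_F^*\asymp(\log M)^{1/m}$.*

*(iii) If in (ii) the term $s=t$ is added to the sum, then $\rho=3$ and $D^*\asymp D_F^*\asymp\log\log M$.*

*(iv) If in (ii) the factor $Q_t$ of the first row is replaced by the query of a token in an earlier chunk, then $D^*\asymp D_F^*\asymp\log M$.*

The proof is in App. C.3. For $m\ge2$ all four blocks have $(q,\sigma)=(3,2)$, so the certificate of [1] gives each of them depth $\log_3\log M$ to leading order.

### 5.2 Outside the hypotheses

**Proposition 5.2 (Limits of the ladder).**

*(i) For every rational $\kappa\in(0,1)$ there is a core on one token, built from affine maps, products, ReLU and sigmoid, with $D_F^*\asymp(\log M)^\kappa$ for all $d\ge2$.*

*(ii) There is an architecture with $d=1$ that satisfies Assumption 3.1 and has $D_F^*\asymp(\log M)^2$.*

The proof is in App. C.4.

For blocks with sigmoid or softmax gates, Theorem 3.3 still gives a one-sided result. Replacing each gate value by a free parameter in $[0,1]$ enlarges the reachable set. Whenever the enlarged core satisfies Assumption 3.1, its law is a forward certificate for the original block.

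## 6 Conclusion and Discussion

For wide architectures with semialgebraic cores, the true depth is governed by the graded exponent $\rho$ and, at $\rho=1$, by two integers. The square-root law of [1] is one member of an infinite family. A superlinear block need not be shallow: in the polynomial case, collapse to $\log\log M$ occurs exactly when no change of basis makes the core triangular.

The results concern the worst case over weights and the limit $M\to\infty$. Their constants can be large in $n$, and they do not predict which weights training selects. The width condition holds for the patch-based forecasters in [1], where $d=128$ and $n=12$, but not for long-context language models. There only our upper bounds on growth apply. We do not know the least width that forces the ladder.

## References

1. H. Gu, M. Tyrrell, T. Sahai, M. A. Katsoulakis. Certifying residual architectures from their primitives: growth exponents and criticality. arXiv:2607.14576, 2026.
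2. H. Kim, G. Papamakarios, A. Mnih. The Lipschitz constant of self-attention. ICML, 2021.
3. V. Castin, P. Ablin, G. Peyré. How smooth is attention? ICML, 2024.
4. S. M. Emadi. Exact attention sensitivity and the geometry of Transformer stability. arXiv:2602.18849, 2026.
5. Lie generation and optimal-depth representation for unnormalized linear attention. arXiv:2612.06913, 2026.
6. B. Lemmens, R. Nussbaum. *Nonlinear Perron–Frobenius Theory*. Cambridge, 2012.
7. L. Rosier. Homogeneous Lyapunov function for homogeneous continuous vector field. *Systems Control Lett.* 19, 1992.
8. W. H. M. Zijm. Generalized eigenvectors and sets of nonnegative matrices. *Linear Algebra Appl.* 59, 1984.
9. I. Bondarenko. Dynamics of piecewise linear maps and sets of nonnegative matrices. *Linear Algebra Appl.* 431, 2009.
10. J. Bolte, S. Gaubert, G. Vigeral. Definable zero-sum stochastic games. *Math. Oper. Res.* 40, 2015.
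11. E. Kohlberg. Invariant half-lines of nonexpansive piecewise-linear transformations. *Math. Oper. Res.* 5, 1980.
12. A. M. Ben-Amram, G. Hamilton. Tight polynomial worst-case bounds for loop programs. *Log. Methods Comput. Sci.* 16, 2020.
13. V. Blondel, O. Bournez, P. Koiran, C. Papadimitriou, J. Tsitsiklis. Deciding stability and mortality of piecewise affine dynamical systems. *Theoret. Comput. Sci.* 255, 2001.
14. C. Favre, M. Jonsson. Eigenvaluations. *Ann. Sci. École Norm. Sup.* 40, 2007.
15. D. Alessandrini. Logarithmic limit sets of real semi-algebraic sets. *Adv. Geom.* 13, 2013.
16. Y. Sun et al. Retentive network: a successor to Transformer for large language models. arXiv:2307.08621, 2023.
17. C. Miller. Expansions of the real field with power functions. *Ann. Pure Appl. Logic* 68, 1994.
18. A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.
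19. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.
20. E. Bierstone, P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.

## Appendix A. From the core to exponent matrices

Besides Tarski's decision procedure and quantifier elimination for the real field, we use three published facts.

- **(F1)** [17] In the real field with all real power functions, every definable function of $t$ that is not eventually zero is asymptotic to $ct^r$, $c\ne0$, as $t\to\infty$. In particular, bounded definable functions converge.
- **(F2)** [18, 19] The real exponential field is o-minimal. Hence its definable equivalence relations have definable sets of representatives, and its countable definable sets are finite.
- **(F3)** (Hironaka; see [20]) A compact semialgebraic set is the analytic image of a compact real analytic manifold. An analytic function on such a manifold that vanishes identically on no component becomes locally a monomial times a unit after pullback by a suitable proper surjective analytic map.

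Inequalities, maxima and addition of scalars act coordinatewise on vectors. For a basis $U$ and $w\in\mathbb R^n$, define the box

$$B(w)=B_U(w)=\{y\in E:\ |\xi_i(y)|\le e^{w_i}\text{ for all }i\}.$$

For $K\subset E$, let $\Omega(K)$ be the convex hull of the rows of $\pm\Phi(Y;\vartheta)$, over all $\vartheta$ and all $Y$ with rows in $K$. The map $\Omega$ preserves inclusion. Under Assumption 3.1, each $\Omega(B(w))$ is a bounded neighborhood of $0$. By Carathéodory's theorem, it depends semialgebraically on $(U,e^w)$.

### A.1 Reading and writing

Say that $X$ *stores* $z\in\mathbb R^n$ if its rows $i$ and $n+i$ both equal $e^{z_i}u_i$ for every $i\le n$. A *move* is one layer if $H\ge n(n+1)$, and $2n(n+1)$ layers otherwise.

**Lemma A.1.** *For any core there is $C_0$ such that, in every basis:*

*(i) If $\Omega(B(w))\subset B(w')$ and the rows of $X$ lie in $B(w-C_0)$, then the rows of $\Delta t\,v(X;\theta)$ lie in $B(w'+C_0)$.*

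*(ii) Let $d\ge2n$ and let $X$ store $z\ge w+C_0$. If $t_i\ge0$ and $t_iu_i\in\Omega(B(w))$ for all $i$, then one move can add $e^{-C_0}t_i$ to each stored value $e^{z_i}$.*

*Proof.* (i) The input projection enlarges a box by a factor at most $d\beta$. The output projections and the step size enlarge it by a factor at most $\Delta t\,Hd_{\rm out}\beta$.

(ii) Each $t_iu_i$ is a convex combination of $n+1$ signed rows of outputs $\Phi(Y;\vartheta)$, where the rows of each $Y$ lie in $B(w)$. If $e^{-C_0}\le\beta$, each such $Y$ equals $W^{\rm in}X$ for an admissible $W^{\rm in}$ that reads only rows $1,\dots,n$. The same holds for rows $n+1,\dots,2n$. If also $e^{-C_0}\le\beta\Delta t$, one head can add $e^{-C_0}$ times one term of the combination to any chosen rows.

With $n(n+1)$ heads, one layer adds all the terms to both copies. With fewer heads, first update the second copy while reading the first. Then update the first while reading the second, whose stored values have only increased. ∎

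Start from an input that stores a vector $z^0$ so negative that $\|X_0\|\le r_0$. Since $\Omega(B(z^0-C_0))$ is a neighborhood of $0$, part (ii) gives:

> **(P)** From any state storing $z\ge z^0$, $O(k)$ layers can add $k$ to every $e^{z_i}$.

In particular $\mathcal R_D^*\gtrsim D$.

### A.2 Gradings

A *degree function* is a map $\nu:E^*\setminus\{0\}\to[0,\infty)$ for which every set $\{\nu\le c\}\cup\{0\}$ is a subspace. A positive degree function is a *grading*. A basis $U$ is *adapted* to $\nu$, with weights $w$, if

$$\nu\Bigl(\sum_ic_i\xi_i\Bigr)=\max\{w_i:c_i\ne0\}.$$

The sublevel subspaces form a chain, so adapted bases exist. Conversely, each pair $(U,w)$ with $w>0$ defines a grading.

Given a grading and an adapted basis, let $h_t$ be the support function of $K(t)=\Omega(B(w\log t))$. For $\xi\ne0$, the function $h_t(\xi)$ is positive and nondecreasing in $t$. By (F1),

$$h_t(\xi)\sim c_\xi\,t^{T\nu(\xi)},\qquad c_\xi>0,\quad T\nu(\xi)\ge0.\tag{5}$$

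This defines $T\nu$, which is a degree function because $h_t$ is a norm.

If $\nu\le\tilde\nu$ are gradings, then $B_U(\lambda w)\subset B_{\tilde U}((\lambda+C)\tilde w)$ for some $C$ and all $\lambda\ge0$. Hence $T$ is monotone and does not depend on the adapted basis. Also $T(c\nu)=c\,T\nu$ for $c>0$, and $q(U,w)<\mu$ implies $T\nu\le\mu\nu$.

**Lemma A.2 (Boxes map to boxes).** *Let $U$ be adapted to both $\nu$ and $T\nu$, with weights $w$ and $w'$. Then for some $C$ and all large $\lambda$,*

$$B(\lambda w'-C)\subset\Omega(B(\lambda w))\subset B(\lambda w'+C).$$

*Proof.* Let $\delta_tu_i=t^{w_i'}u_i$ and $\tilde K(t)=\delta_t^{-1}K(t)$. By (5), these sets are uniformly bounded for $t\ge1$, which gives the right inclusion. By (F1), their support functions converge to a seminorm $\tilde h$. The convergence is uniform on the unit sphere, since the functions are uniformly Lipschitz. For the left inclusion it suffices to show that $\tilde h$ is a norm.

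From $K(t/2)\subset K(t)$ we get $\delta_{1/2}\tilde K(t/2)\subset\tilde K(t)$. Hence $\tilde h(\xi\circ\delta_{1/2})\le\tilde h(\xi)$, and the kernel of $\tilde h$ is invariant under the diagonal map $\xi\mapsto\xi\circ\delta_{1/2}$.

If the kernel is nonzero, it contains an eigenvector $\xi$. This is a combination of functionals $\xi_i$ that share one weight $w_i'=\omega$. Adaptedness gives $T\nu(\xi)=\omega$. Then $\tilde h(\xi)=\lim t^{-\omega}h_t(\xi)=c_\xi>0$, a contradiction. ∎

### A.3 Finitely many exponent matrices

By a *cone* we mean a closed convex rational polyhedral cone.

**Lemma A.3.** *For a nonempty semialgebraic $S\subset(0,\infty)^N$, the set $\log S$ is at finite Hausdorff distance from a unique finite union $P(S)$ of cones. In a semialgebraic family of sets $S$, only finitely many sets $P(S)$ occur.*

*Proof.* After splitting $S$ and inverting some coordinates, assume $S\subset(0,1]^N$. By (F3), the closure $\bar S$ is the image of a compact manifold under an analytic map $\pi$. Discard the components on which $\prod_i\pi_i$ vanishes identically. By (F3) again, we may assume that this product, and hence each $\pi_i$, is locally a monomial times a unit.

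Cover the manifold by finitely many closed coordinate cubes $[-1,1]^r$ on which this holds. On each cube, wherever $\pi>0$,

$$\log\pi(y)=L\log|y|+O(1)$$

for an integer matrix $L$, where variables that occur in no monomial are omitted. So the closure of $\log S$ is at finite Hausdorff distance from the union of the images of the negative orthants under these matrices.

Any such union equals the set of limits of $\lambda_j^{-1}\log x_j$ with $x_j\in S$ and $\lambda_j\to\infty$. This proves uniqueness. It also shows that, in a family $(S_u)$, the relation $P(S_u)=P(S_{u'})$ is definable in the real exponential field. The relation has countably many classes, and hence finitely many by (F2). ∎

A *chart* consists of a basis $U$, a cone $\Gamma\subset[0,\infty)^n$ and a rational $n\times n$ *exponent matrix* $A$ such that, for some $C$ and all $w\in\Gamma$,

$$Aw\ge0,\qquad\Omega(B(w-C))\subset B(Aw+C),\qquad B(Aw-C)\subset\Omega(B(w+C)).\tag{6}$$

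Applying the first inclusion along the ray through $w$ gives

$$q(U,w)\le\max_i\,(Aw)_i/w_i\qquad(w\in\Gamma,\ w>0).\tag{7}$$

**Proposition A.4 (Finite atlas).** *There are finitely many charts with the following property. If some basis is adapted to a grading $\nu$ and to $T\nu$, with weights $w$ and $w'$, then $w\in\Gamma$ and $w'=Aw$ in one of these charts.*

*Proof.* Consider the sets

$$Z_{U,C}=\{(w,w'):\ B_U(w'-C)\subset\Omega(B_U(w))\subset B_U(w'+C)\}.$$

They are the logarithms of a semialgebraic family with parameters $(U,e^C)$. By Lemma A.3, the nonempty ones give finitely many unions of cones $P$. For each $P$, fix one pair $(U,C)$ that produces it. Intersect each cone of $P$ with the nonnegative orthant, and keep it if it contains a point with $w>0$.

By Lemma A.2, the ray through a pair $(w,w')$ from the statement eventually lies in some $Z_{U,C}$. The pair therefore lies in the corresponding $P$, and so in a kept cone.

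It remains to turn each kept cone into a chart. Its points are at bounded distance from the fixed set $Z_{U,C}$. They therefore satisfy (6), with $w'$ in place of $Aw$ and a larger $C$. Suppose $(w,w')$ and $(w,w'')$ both lie in the cone, with $w>0$. For $\delta>0$ and large $\lambda$,

$$B(\lambda w'-C)\subset\Omega(B(\lambda w+C))\subset\Omega\bigl(B((1+\delta)\lambda w-C)\bigr)\subset B\bigl((1+\delta)\lambda w''+C\bigr).$$

So $w'\le w''$, and by symmetry $w'=w''$.

Relative interior points of the cone have $w>0$. Its linear span therefore contains no nonzero vector $(0,w')$. Being rational, the span lies in the graph of a rational matrix $A$. Take $\Gamma$ to be the projection of the cone to the first factor. ∎

### A.4 A polynomial orbit

**Lemma A.5.**

*(i) If $\rho<1$, some chart contains a rational $w\in\Gamma$ with $w=1+Aw$.*

*(ii) If $\rho\ge1$, there are a chart, a number $\ell_0\ge1$, and vector polynomials $a,b$ over $\mathbb Q(\rho)$ such that $w(k,\ell)=a(k)+\ell\,b(k)$ is not constant in $k$ and satisfies*

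$$w(k,\ell)\in\Gamma,\qquad\rho\,w(k+1,\ell)=\max\{\ell,\ 1+Aw(k,\ell)\}\qquad(\ell\ge\ell_0,\ k\ge\ell_0\ell).\tag{8}$$

*In each coordinate, one fixed argument attains the maximum throughout this region.*

*Proof.* *Step 1 (a fixed grading).* Let $\lambda>\rho$ and $\ell\ge1$. Consider the monotone map on gradings

$$\Psi\nu=\lambda^{-1}\max\{\ell,\ 1+T\nu\}.$$

By the definition of $\rho$, some grading satisfies $T\bar\nu\le\mu\bar\nu$ with $\mu<\lambda$. After multiplying $\bar\nu$ by a large constant, $\Psi\bar\nu\le\bar\nu$.

The gradings between the constant $\ell/\lambda$ and $\bar\nu$ are closed under pointwise suprema, so they form a complete lattice. The map $\Psi$ preserves this lattice. By the Knaster–Tarski theorem, it has a fixed point $\nu$.

Since $\nu$ is a nondecreasing function of $T\nu$, every basis adapted to $T\nu$ is adapted to $\nu$. By Proposition A.4, the system

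$$w\in\Gamma,\qquad\lambda w=\max\{\ell,\ 1+Aw\}\tag{9}$$

is solvable in one of the finitely many charts.

For (i), take $\lambda=\ell=1$. Since $Aw\ge0$, the equation reads $w=1+Aw$. A solvable rational linear system has a rational solution.

*Step 2 (a rational family).* For (ii), put $\lambda=\rho(1+1/\tau)$. Order the field $\mathbb F=\mathbb Q(\rho)(\ell,\tau)$ by eventual sign, taking first $\ell$ large and then $\tau$ large. Choosing a chart, and an argument of the maximum in each coordinate, turns (9) into one of finitely many systems of linear equations and weak inequalities.

By Fourier–Motzkin elimination, the solvability of these systems depends only on the signs of finitely many polynomials in $(\ell,\tau)$. Suitable real values reproduce the signs in $\mathbb F$. So Step 1 shows that one of the systems is solvable over $\mathbb F$.

Its solution set lies in the nonnegative orthant and therefore has a vertex. The variable $\ell$ occurs only in the constant terms. By Cramer's rule, the vertex is $f(\tau)+\ell g(\tau)$ with $f$ and $g$ vectors of rational functions.

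*Step 3 (from $\tau$ to time).* Define a linear map $\mathcal L$ on expressions $f(\tau)+\ell g(\tau)$ as follows. Expand in descending powers of $\tau$, delete the negative powers, and replace $\tau^j$ by $\binom kj$. Pascal's rule gives

$$\mathcal L\bigl((1+1/\tau)F\bigr)(k,\ell)=(\mathcal LF)(k+1,\ell).$$

The sign of $F$ in $\mathbb F$ is that of its leading coefficient in the order

$$\cdots\prec\ell\tau^{-1}\prec1\prec\ell\prec\tau\prec\ell\tau\prec\cdots.$$

So if $F\ge0$, then $\mathcal LF$ is zero or has a positive leading coefficient in the order

$$1\prec\ell\prec k\prec\ell k\prec k^2\prec\cdots.\tag{10}$$

In the region of (8), each monomial in (10) is at least $\ell_0$ times the previous one. Hence $\mathcal LF\ge0$ there once $\ell_0$ is large. Applying $\mathcal L$ to the finitely many relations of Step 2 gives (8).

Finally, suppose $w$ were constant in $k$. Then $w>0$ and $Aw\le\rho w-1$. By (7) this gives $q(U,w)<\rho$, which is impossible. ∎

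## Appendix B. Forward and backward depth: proofs

### B.1 Proof of Theorem 3.3

Fix the chart given by Lemma A.5, which depends only on $\Phi$. By (6) and Lemma A.1, there is $C>0$ such that for all $w\in\Gamma$:

> **(U)** If the rows of $X$ lie in $B(w-C)$, then those of $\Delta t\,v(X;\theta)$ lie in $B(Aw+C)$.
>
> **(L)** If $X$ stores $z\ge w+C$, then one move can add $e^{(Aw)_i-C}$ to each $e^{z_i}$.

Only (L) and (P) use $d\ge2n$.

*Step 1 ($\rho<1$).* Let $w=1+Aw\ge1$ and $\gamma=\max_iw_i$. Put $t_k=\Lambda(k+1)$ with $\Lambda\ge e^{2C}$ large. We claim that the rows of $X_k$ lie in $B(w\log t_k-C)$.

This holds for $k=0$. By (U), coordinate $i$ of a row then changes by at most

$$e^Ct_k^{w_i-1}\le e^{-C}\bigl(t_{k+1}^{w_i}-t_k^{w_i}\bigr),$$

which proves the claim by induction. Hence $\mathcal R_D^*\lesssim D^\gamma$.

Conversely, suppose $X$ stores $z\ge w\log t+C$ with $t\ge1$. By (L), one move adds $e^{-C}t^{w_i-1}$ to $e^{z_i}$. For a small fixed $\delta>0$, this exceeds $e^C((t+\delta)^{w_i}-t^{w_i})$. So each move replaces $t$ by $t+\delta$. Starting with (P), we obtain $\mathcal R_D^*\gtrsim D^\gamma$.

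*Step 2 ($\rho>1$).* Given $\mu>\rho$, choose $(\tilde U,\tilde w)$ with $q(\tilde U,\tilde w)<\mu$. By Lemma A.1(i) and induction, the rows of $X_k$ lie in $B_{\tilde U}(\Lambda\mu^k\tilde w)$ for a large $\Lambda$. So $\log\mathcal R_D^*\lesssim\mu^D$.

For the lower bound, fix $\ell\ge\ell_0$ for which $w(k,\ell)$ has degree $m\ge1$ in $k$. Let $\chi\ne0$ be its leading coefficient. Dividing (8) by $k^m$ and letting $k\to\infty$ gives $\chi\in\Gamma$ and $A\chi=\rho\chi$. Thus $\rho$ is an eigenvalue of a rational $n\times n$ matrix.

Suppose $X$ stores $z\ge\lambda\chi+C$ with $\lambda\ge0$. By (L), after one move it stores a vector that is at least

$$\max\{C,\ \rho\lambda\chi-C\}\ge(\rho\lambda-C')\chi+C,\qquad C'=2C/\min_{\chi_i>0}\chi_i.$$

Use (P) to reach $\lambda>C'/(\rho-1)$. After $k$ further moves, $\log\|X\|\gtrsim\rho^k$. A move takes a bounded number of layers, and one layer if $H\ge n(n+1)$. This proves (iii).

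*Step 3 ($\rho=1$, upper bound).* Let $k^m\ell^\varepsilon$ be the largest monomial, in the order (10), that occurs in $w(k,\ell)$. Then $m\ge1$. Call the index $i$ *fast* if $w_i$ depends on $k$, and *slow* otherwise.

Enlarge $\ell_0$ and compare leading monomials. For some $c>0$, the following then hold in the region of (8):

- $w\ge\ell$, and $\max_iw_i$ is within constant factors of $k^m\ell^\varepsilon$;
- $w_i(k+1,\ell)\ge w_i(k,\ell)+c$ for fast $i$;
- $w_i=O(\ell)$ for slow $i$.

Fix a large $D$. We first bound the slow coordinates. Put $w^j=w(\ell_0^2+j,\ell_0)$ and $\Lambda=\log D+C_1$, where $C_1$ is a large constant. We claim that the rows of $X_j$ lie in $B(\Lambda w^j-C)$ for all $j\le D$.

The claim holds for $j=0$. Suppose it holds up to $j<D$. By (8), $Aw^{s}\le w^{s+1}-1\le w^{j+1}-1$ for $s\le j$. By (U), the increments of coordinate $i$ up to layer $j+1$ sum in absolute value to at most

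$$D\,e^{\Lambda w_i^{j+1}-\Lambda+C}\le\tfrac12e^{\Lambda w_i^{j+1}-C}.$$

The initial value satisfies the same bound, so the claim follows. In particular, the slow coordinates of all rows stay below $D^{C_2}$ through depth $D$, for a constant $C_2$.

Now put $\ell=\log D$ and $w^j=w(\ell_0\ell+j,\ell)$, and let $\Lambda$ be a large constant. We prove the same inclusion for these new choices, again by induction. It holds for $j=0$. For slow $i$ it holds at every layer, because $e^{\Lambda\ell-C}\ge D^{C_2}$. For fast $i$, (U) bounds the coordinate at layer $j+1$ by

$$e^{\Lambda w_i^j-C}+e^{\Lambda(w_i^{j+1}-1)+C}\le\bigl(e^{-c\Lambda}+e^{2C-\Lambda}\bigr)e^{\Lambda w_i^{j+1}-C}\le e^{\Lambda w_i^{j+1}-C}.$$

Taking $j=D$ gives $\log\mathcal R_D^*\lesssim D^m(\log D)^\varepsilon$.

*Step 4 ($\rho=1$, lower bound).* Suppose $X$ stores $z\ge w(k,\ell)+C$, with $(k,\ell)$ in the region of (8). Apply (L) $\lceil e^{2C+1}\rceil$ times with this same $w$. The new stored vector is at least $1+Aw(k,\ell)+C$. It is also at least $\ell+C$, because stored values never decrease. By (8), it is at least $w(k+1,\ell)+C$. Call this a *round*; it takes a bounded number of layers.

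We proceed in three phases.

1. Use (P) to reach $z\ge w(\ell_0^2,\ell_0)+C$, and run $D$ rounds with $\ell=\ell_0$. Now $z_i\ge cD$ for all fast $i$.
2. Use (P) for $O(D)$ layers, so that $z_i\ge\log D$ for all $i$.
3. Put $\ell=\delta\log D$ with a small constant $\delta>0$, and run $D$ rounds starting from $k=\ell_0\ell$.

The third phase can start when $D$ is large. Indeed, the slow coordinates of $w(\ell_0\ell,\ell)+C$ are at most $\log D$ by the choice of $\delta$. Its fast coordinates are polynomial in $\log D$, and so lie below $cD$.

In total, $O(D)$ layers produce $\max_iz_i\gtrsim D^m(\log D)^\varepsilon$. Since $\mathcal R_D^*$ is nondecreasing, this matches Step 3.

*Step 5 (height of the ladder).* The last sentence of Lemma A.5 gives a polynomial identity

$$w(k+1,\ell)=A'w(k,\ell)+(1-\eta)+\ell\eta.$$

Here $\eta$ is the indicator vector of the coordinates in which the chosen argument is $\ell$, and $A'$ is $A$ with those rows set to zero.

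Let $p=a$ if $\varepsilon=0$ and $p=b$ if $\varepsilon=1$, so that $\deg p=m$. Its forward differences satisfy $\Delta^{j+1}p=(A'-I)\Delta^jp$ for $j\ge1$. Thus $\Delta p(0),\dots,\Delta^mp(0)$ form a Jordan chain and are linearly independent. Hence $m\le n$.

Suppose $\varepsilon=1$ and $m=n$. The chain then spans $\mathbb R^n$, so no coordinate of $b$ is constant, and $\eta=0$. Now $\Delta b=(A'-I)b$, so $b(0)$ extends the chain to length $n+1$. This is impossible. Hence $m+\varepsilon\le n$. ∎

### B.2 Proof of Theorem 3.4

Let $\mathbf e_t$ denote the standard basis of $E$. Define a core $\hat\Phi$ on $E\oplus E$ whose output rows are

$$\bigl(\Phi_j(Y;\vartheta),\ \nabla\Phi_j(Y;\vartheta)[\dot Y]\bigr)\quad(j\le d_{\rm out}),\qquad(0,\mathbf e_t)\quad(t\le n).$$

It satisfies Assumption 3.1. Its states $(X_k,\dot X_k)$ obey (1) together with

$$\dot X_{k+1}=J_k\dot X_k+Z_k,\qquad J_k=I+\Delta t\,\nabla v(X_k;\theta_k).$$

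Here $Z_k$ is an arbitrary matrix with entries in $[-H\beta\Delta t,H\beta\Delta t]$.

Let $\hat{\mathcal R}_D(r)$ be the reachable radius of this architecture from inputs of norm at most $r$. Note that $\mathcal P_D^*=\sup\max_i\|J_{D-1}\cdots J_i\|$. Expanding $\dot X_D$ gives $\hat{\mathcal R}_D(r_0)\lesssim D\,\mathcal S_D$. Keeping only one of $\dot X_0,Z_0,\dots,Z_{D-1}$ nonzero gives $\mathcal S_D\lesssim\hat{\mathcal R}_D(2r_0)$. Finally, $\mathcal S_D\gtrsim D$ by (P), so the factor $D$ does not affect the order of the logarithm.

Theorem 3.3 applies to $\hat\Phi$ because $d\ge4n$, and its law does not depend on the input radius. So $\log\mathcal S_D$ either has the order of a rung of (3) or grows exponentially.

The supremum of $\|\nabla v\|$ over a ball is a finite semialgebraic function of the radius, and hence polynomially bounded. As in [1, Sec. 3], multiplying the layerwise bounds gives, for every $d$,

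$$\log\mathcal R_D^*\le\log\mathcal S_D\lesssim D\log(2+\mathcal R_D^*).\tag{11}$$

This proves (i). Multiplication by $D$ moves two rungs up the ladder, which proves (ii).

If $q\le1$, then the supremum of $\|\Phi\|$ over the ball of radius $R$ is $O(R)$, because by (F1) it is asymptotic to a power of $R$. Hence $\log\mathcal R_D^*\lesssim D$, and $\log\mathcal S_D$ lies on one of the first four rungs. This proves (iii). ∎

## Appendix C. Design criteria and examples: proofs

### C.1 Proof of Theorem 4.1

A *witness* consists of a pair $(\Gamma,A)$ that forms a chart with some basis, together with one of the following:

- a rational $w\in\Gamma$ with $w=1+Aw$;
- an algebraic number $\mu\ge1$ and a polynomial $w(k,\ell)=a(k)+\ell b(k)$ with algebraic coefficients, not constant in $k$, that satisfies (8) for some $\ell_0\ge1$ with $\mu$ in place of $\rho$.

The candidates can be enumerated. Condition (6) is first-order in $U$, $e^C$ and the variables $e^{w_i}$, and (8) is first-order in $(k,\ell,\ell_0)$. So Tarski's procedure decides whether a candidate is a witness. By Lemma A.5 and Theorem 3.3(iii), a witness exists, and the search halts.

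Every witness gives the correct answer. In the first case, (7) gives $\rho<1$, and Step 1 of App. B.1 gives $\gamma=\max_iw_i$.

In the second case, $Aw(k,\ell_0)\le\mu\,w(k+1,\ell_0)$. Letting $k\to\infty$ in (7) gives $\rho\le\mu$. Now take $d=2n$ and $H=n(n+1)$. The lower bound of Step 2 (for $\mu>1$) or Step 4 (for $\mu=1$) applies to the witness, and by Theorem 3.3 it excludes $\rho<\mu$. So $\rho=\mu$. If $\mu=1$, Steps 3 and 4 read $(m,\varepsilon)$ off the witness. ∎

### C.2 Proof of Theorem 4.2

Give the variable $\xi_l(Y_r)$ the weight $w_l$. For bounded degree, the supremum of a polynomial on a centered box is comparable to the largest supremum of its terms. Therefore $q(U,w)$ is the largest ratio of the weight of a monomial of $\xi_i(\Phi_j)$ to $w_i$, over all $i$ and $j$.

If $\Phi$ is triangular, put $w_i=\Lambda^{\operatorname{level}(i)}$. Then $q(U,w)\le1+(\deg\Phi)/\Lambda$. Letting $\Lambda\to\infty$ gives $\rho\le1$.

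Conversely, suppose $\rho<2^{1/n}$. Choose $(U,w)$ and $\mu$ with $q(U,w)\le\mu$ and $1<\mu<2^{1/n}$. Sort the weights, and start a new level whenever the ratio of two consecutive weights exceeds $\mu$.

A variable of level above that of $i$ has weight greater than $\mu w_i$. A product of two variables of the same level as $i$ has weight at least $2\mu^{-(n-1)}w_i>\mu w_i$. Neither can divide a monomial of $\xi_i(\Phi_j)$, so $\Phi$ is triangular.

For sharpness take $\Phi(y)=(y_n^2,y_1,\dots,y_{n-1})$. The weights $w_i=2^{-i/n}$ give $\rho\le2^{1/n}$. The $n$-th iterate of $\Phi$ sends $x\mathbf e_1$ to $x^2\mathbf e_1$. Every gauge of $x\mathbf e_1$ is comparable to a positive power of $x$ as $x\to\infty$. So $q(U,w)^n\ge2$ for all $(U,w)$. ∎

### C.3 Proof of Proposition 5.1

*(i) and (ii).* Let $G_j(k)=\log(2+r)$, where $r$ is the largest absolute entry of $X_k$ in the first $j$ chunks. Then $G_1(k)$ is $O(\log k)$ in case (i) and $O(k)$ in case (ii). For $j\ge2$,

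$$G_j(k+1)\le G_j(k)+2G_{j-1}(k)+O(1).$$

Summation gives the upper bounds on $\mathcal R_D^*$. In case (ii), the same inequalities hold for the pair $(X_k,\dot X_k)$ of App. B.2, so they also bound $\mathcal S_D$.

For the lower bounds, use the standard basis and choose a token $t_j$ in each chunk $j$. Suppose $X$ stores $z$, and put $w=z-C_0$. For $s\prec t$, the inputs $Q=e^{w_t}\mathbf e_t$ and $K=V=e^{w_s}\mathbf e_s$ give the first output row $e^{w_t+2w_s}\mathbf e_t$. By Lemma A.1(ii), one move achieves

$$z^+_{t_j}\ge z_{t_j}+2z_{t_{j-1}}-4C_0\qquad(2\le j\le m).$$

The same move can add $e^{-C_0}\phi(e^{w_{t_1}})$ to $e^{z_{t_1}}$, using the second output row. After $k$ moves, $z_{t_1}\gtrsim\log k$ in case (i) and $z_{t_1}\gtrsim k$ in case (ii). Summation gives the matching lower bounds.

*(iii).* The inputs $Q=K=V=x\mathbf e_1$ now produce $x^3\mathbf e_1$. As in App. C.2, this forces $\rho\ge3$, and $\rho\le q=3$. Apply Theorem 3.3(iii) and (11).

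*(iv).* Give each token in chunk $j$, and its tangent copy, the weight $3^j$. No monomial of $\hat\Phi$ outweighs the token to which it is written. So $\Omega(B(\lambda w))\subset B(\lambda w+O(1))$ for $\lambda\ge0$. By Lemma A.1(i), $\log\mathcal S_D\lesssim D$. The linear branch gives $\log\mathcal R_D^*\gtrsim D$. ∎

### C.4 Proof of Proposition 5.2

*(i).* Write $\alpha=1-\kappa=i/j$ with positive integers $i,j$. Let $\varsigma(y)=1/(1+e^y)$ and $g(x)=\min\{1,x_+\}$. Define

$$\Phi(x,z,y,s,r)=x+xz\;g\bigl(2-|z|\varsigma(y)\bigr)\,g\bigl(1+s_+^i-y_+^j\bigr)\,g\bigl(|r|\varsigma(s)-1\bigr).$$

Let all arguments lie in $[-R,R]$, with $R$ large. If the three gates are nonzero, then successively

$$s\le\log R,\qquad y\le1+\log^\alpha R,\qquad|z|\lesssim\exp(\log^\alpha R).$$

Conversely, all three gates equal $1$ at $x=r=R$, $s=\log(R/2-1)$, $y=s^\alpha$, $z=e^y$. Hence $\sup|\Phi|\asymp R\exp(\log^\alpha R)$.

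By Lemma A.1, a layer raises a large log-radius $\lambda$ by $O(\lambda^\alpha)$, and a move can raise it by at least $c\lambda^\alpha$. The linear term $x$ makes (P) available to reach a large radius. Thus $\log\mathcal R_D^*\asymp D^{1/\kappa}$.

*(ii).* Take $d=H=\beta=\Delta t=1$, $r_0=2$ and $n=5$. For $p\in\mathbb R^3$ put $\iota(p)=(1,p,\|p\|^2)$; these points form a paraboloid. Let

$$F(i,j,x)=\begin{cases}(i,\ j+1,\ x),&j<i,\\(i+1,\ 0,\ 2x),&j\ge i.\end{cases}$$

From a bounded starting point, $k$ iterations of $F$ double $x$ a total of $\Theta(\sqrt k)$ times.

Define $\Phi(\iota(p))=\iota(Fp)-\iota(p)$. On five independent lines through $0$ that miss the paraboloid, put $\Phi(y)=y/(1+\|y\|)$. Put $\Phi=0$ elsewhere. Assumption 3.1 holds.

A state on one of the five lines stays on it and grows by at most $1$ per layer. Any other state is frozen unless it equals $\lambda\iota(p)$ with $|\lambda|\ge1$. Such a state moves to

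$$\lambda\bigl((1-s)\iota(p)+s\,\iota(Fp)\bigr),\qquad|s|\le1.$$

A line meets the paraboloid in at most two points. So unless $s\in\{0,1\}$, the new state is frozen or lies on one of the five lines.

Every trajectory therefore follows an orbit of $F$ from a bounded starting point for some time, possibly zero, and afterwards grows at most linearly. The input $\iota(0,0,1)$ can follow its orbit forever. Hence $\log\mathcal R_D^*\asymp\sqrt D$. ∎
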